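\documentclass[10pt,conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\LP}{\mathrm{LP}^{+}}
\newcommand{\Lap}{\mathcal{L}}

\begin{document}
\title{Non-Creation Across Scales and Power-Law Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scale-space memory, in the sense of Wu and Sepulchre, is a scale-covariant family of Hankel operators whose responses inherit their sign changes from the past input. We ask when, for every input, the response at a coarser scale also has no more sign changes than the response at a finer one. For linear memories with more than one relaxation rate, we answer completely. The property holds for a given scale ratio exactly when the relaxation spectrum is its own dilation multiplied by a Laguerre--P\'olya function of the first type. A set of ratios forces the impulse response to be a power law exactly when the sum of their reciprocals diverges. For a nonlinear memory with an integrable small-signal kernel, ratios arbitrarily close to one force that kernel to be a power law, a single exponential, or zero.
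\end{abstract}

\section{Introduction}

What makes one memory \emph{coarser} than another? Longer time constants are one answer. Scale-space theory asks for more: the coarser representation should be a \emph{simplification} of the finer one, with no additional zero crossings.

For filters, this requirement has strong consequences. Babaud, Witkin, Baudin and Duda \cite{Babaud}, and Yuille and Poggio \cite{YP}, showed under regularity assumptions that it singles out the Gaussian. For causal filters, Lindeberg meets it along a geometric sequence of scales \cite{L16,L23}. He assumes that each scale is a convolution of the preceding one, and selects that convolution by Schoenberg's classification of variation-diminishing kernels \cite{Schoenberg}. He also observes that memory channels built from parallel lags need not simplify one another \cite{L23}.

Wu and Sepulchre \cite{WS} recently brought scale-space axioms to memory, understood as the map from a past input to the free future response. They require scale-covariance and order-preserving variation diminishing. In the linear case they obtain the dilations of a relaxation system \cite{Willems}, with an essentially arbitrary spectrum of relaxation rates. The link between relaxation and variation diminishing was developed in discrete time in \cite{GS}, and another nonlinear notion of relaxation is proposed in \cite{SS}.

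Simplification from fine to coarse scales is part of the motivation of \cite{WS}. The axioms adopted there, however, compare the sign changes of each response only with those of the \emph{input}. The present article compares the responses with \emph{one another}. The setting differs from filtering in two ways. A free response lives on a half-line, so a zero crossing can enter through the present instant. Moreover, the responses of a relaxation system form a thin class of analytic functions, to which Schoenberg's theorem does not apply.

The answer leads to the \emph{power law of forgetting},
\begin{equation}
g(t)=\frac{C}{(t+\theta)^{\alpha}},\qquad C>0,\quad\theta>0,\quad\alpha>1.\label{eq:power}
\end{equation}
Power laws have a long history as models of retention \cite{Wickelgren,WE}, and have been obtained as long-time limits of heterogeneous decay \cite{KA}. Scale-covariance does not imply them: combined with a local encoding mechanism, it has been used to derive exponential polynomials instead \cite{Shankar}. Here \eqref{eq:power} is obtained exactly, at all times, from a count of sign changes.

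The article makes three {\bf contributions}:
\begin{enumerate}
\item For each scale ratio $c>1$, we determine all linear scale-space memories that create no sign changes from scale $\tau$ to scale $c\tau$. The cascade structure between scales is part of the conclusion.
\item Among linear memories with more than one relaxation rate, a set of ratios forces \eqref{eq:power} if and only if $\sum1/c=\infty$. We also find every set that occurs as the set of all admissible ratios.
\item For nonlinear memories with an integrable small-signal kernel, we determine that kernel when the admissible ratios accumulate at $1$.
\end{enumerate}

\section{Hankel Operators and Their Scales}

We recall the framework of \cite{WS}. Signals are real and scalar. A \emph{Hankel operator}
\[
H:L_2(\R_-)\to L_2(\R_+)\cap C_b(\R_+)
\]
is the past-to-future map of a causal time-invariant system, which may be nonlinear. Let $A_tu(s)=u(s+t)$ for $s\le-t$, and $A_tu(s)=0$ for $-t<s\le0$. Time-invariance gives
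\begin{equation}
H(A_tu)(r)=Hu(t+r),\qquad t,r\ge0.\label{eq:aging}
\end{equation}

For a function $f$ on an interval, $S(f)$ is the supremum of those $n$ for which $f$ takes strictly alternating signs at some points $t_0<\dots<t_n$, with $S(0)=0$. If $f_N\to f$ pointwise, then
\begin{equation}
S(f)\le\liminf_{N\to\infty}S(f_N).\label{eq:lsc}
\end{equation}

Put $\U=L_2(\R_-)\cap C(\R_-)$, and let $D_cf(t)=f(t/c)$ on either half-line. A family $\{H_\tau\}_{\tau>0}$ of Hankel operators is a \emph{scale-space memory} if it has two properties. It is \emph{scale-covariant}: $H_{c\tau}D_c=D_cH_\tau$ for all $c,\tau>0$. It is also \emph{order-preserving variation diminishing} (OVD): if $u\in\U$ and $S(u)<\infty$, then $S(H_\tau u)\le S(u)$, and in the case of equality a nonzero response has the sign pattern of $t\mapsto u(-t)$. We always work with the full input class $\U$.

By \cite[Theorem 1]{WS}, the linear scale-space memories are the families with impulse responses $\tau^{-1}g(t/\tau)$, where
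\[
g(t)=\int_{(0,\infty)}ae^{-at}\,d\mu(a)
\]
belongs to $L_2(\R_+)$ and $\mu$ is a finite nonnegative measure. The $L_2$ condition is automatic if $\mu$ has a finite first moment. We call $\mu$ the \emph{spectrum}, and write $\Lambda$ for its support in $(0,\infty)$.

For any measure $\mu$ on $(0,\infty)$, set $\mu_\tau(B)=\mu(\tau B)$. With $\widehat u(a)=\int_{-\infty}^0e^{as}u(s)\,ds$, Fubini's theorem gives
\begin{equation}
H_\tau u(t)=\int e^{-at}\,a\widehat u(a)\,d\mu_\tau(a),\label{eq:spectral}
\end{equation}
and the signed measure $a\widehat u\,d\mu_\tau$ is finite.

If $\Lambda$ has at most one point, no response ever changes sign. We call a linear memory \emph{nontrivial} if $\Lambda$ has at least two points.

\section{Coarsening of Scale-Space Memory}

\subsection{Non-Creation Across Scales}

The OVD property allows a sign change of the input to be absent at one scale and present at a coarser one.

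\begin{example}\label{ex:two}
Take $g(t)=e^{-t}+e^{-2t}$ and $u(s)=(5+8s)e^{s}$, so that $\widehat u(a)=(5a-3)/(a+1)^2$. Then
\[
H_1u(t)=\tfrac12e^{-t}+\tfrac79e^{-2t},\quad
H_2u(t)=\tfrac14e^{-t}-\tfrac19e^{-t/2}.
\]
The fine response is positive, while the coarse response changes sign.
\end{example}

We single out the changes of scale for which this never happens.

\begin{defn}[Coarsening Ratio]
A number $c>1$ is a \emph{coarsening ratio} of a scale-covariant family $\{H_\tau\}_{\tau>0}$ if
\begin{equation}
S(H_{c\tau}u)\le S(H_\tau u),\qquad\forall u\in\U,\ \forall\tau>0.\label{eq:NC}
\end{equation}
The set of coarsening ratios is denoted by $\Sigma$.
\end{defn}

By covariance, it suffices to check \eqref{eq:NC} at $\tau=1$. The set $\Sigma$ is closed under multiplication. Non-creation between all pairs of scales means $\Sigma=(1,\infty)$, whereas a dyadic hierarchy of memories needs only $2\in\Sigma$.

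\subsection{Linear Memory and Laguerre--P\'olya Functions}

Let $\LP$ be the class of entire functions
\begin{equation}
\Psi(a)=Ca^me^{\delta a}\prod_{i\ge1}(1+\beta_ia),\label{eq:LP}
\end{equation}
where $C>0$, $m\ge0$ is an integer, $\delta\ge0$, $\beta_i\ge0$ and $\sum\beta_i<\infty$. These are the Laguerre--P\'olya functions of the first type, normalized to be positive on $(0,\infty)$. They describe exactly which spectra admit a given ratio.

\begin{thm}\label{thm:one}
For a nontrivial linear scale-space memory and $c>1$, the following are equivalent.
\begin{enumerate}
\item $c$ is a coarsening ratio.
\item There is $\Psi\in\LP$ such that
\begin{equation}
d\mu(a)=\Psi(a)\,d\mu_c(a).\label{eq:dilation}
\end{equation}
\item $d\mu=w\,d\omega$, where $\omega$ is a locally finite measure on $(0,\infty)$ with $\omega_c=\omega$, and
\begin{equation}
w(a)=\frac{a^{\gamma}\exp\left(-\frac{m(\log a)^2}{2\log c}\right)}{\prod_{j\ge1}\Theta(a/c^{j})}\label{eq:w}
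\end{equation}
for some $\gamma\in\R$, an integer $m\ge0$, and $\Theta\in\LP$ with $\Theta(0)=1$.
\end{enumerate}
In that case $\Lambda=c\Lambda$, and $\Psi$ is unique.
\end{thm}

By \eqref{eq:spectral}, equation \eqref{eq:dilation} says that $H_cu$ is obtained from $H_1u$ by a cascade. The factor $e^{\delta a}$ advances the response by $\delta$, and a factor $a+p$ with $p\ge0$ acts as
\[
y\longmapsto\int_t^\infty e^{-p(r-t)}y(r)\,dr.
\]
Thus each scale is a \emph{parallel} connection of lags, while consecutive scales are linked by a \emph{series} connection of lags running backward in time. This is compatible with causality, because the whole free response is determined at $t=0$.

The main work lies in the implication from 1) to 2). No regularity of $\mu$ is assumed, and $\Lambda$ may be as sparse as $\{c^j:j\in\mathbb Z\}$. The proof rests on a theorem of P\'olya--Schur type for such sets of rates (Lemma~\ref{lem:PS}).

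A single coarsening ratio already limits the speed of forgetting.

\begin{cor}\label{cor:tail}
If a nontrivial linear scale-space memory has a coarsening ratio, then there is $B>0$ such that
\[
g(t)\ge\exp\left(-B(\log t)^2\right)\quad\text{for all large }t.
\]
\end{cor}

In particular, $\Sigma=\emptyset$ for every finite bank of two or more lags. The same holds for the heat equation on a bounded interval considered in \cite{WS}, whenever at least two modes are excited.

\begin{example}[Log-normal spectrum]
Let $d\mu=\exp(-(\log a)^2/2\sigma^2)\,da/a$. Then $d\mu/d\mu_c$ is a constant multiple of $a^{(\log c)/\sigma^2}$, which is entire only for integer exponents. Hence
\[
\Sigma=\{e^{\sigma^2},e^{2\sigma^2},e^{3\sigma^2},\dots\}.
\]
Any other increase of scale, however large, creates a sign change for some input.
\end{example}

\begin{rem}
For $\omega=\sum_{j\in\mathbb Z}\delta_{c^j}$, all the scales $c^k$ are readouts of one bank of lags. Restricting all the measures $\mu_{c^k}$ to the same finite set of rates preserves $d\mu_{c^k}=\Psi(c^ka)\,d\mu_{c^{k+1}}$. The proof that 2) implies 1) then still applies. Such a finite implementation keeps non-creation exactly and gives up exact covariance.
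\end{rem}

\subsection{Sets of Ratios and the Power Law}

For the kernel \eqref{eq:power}, substitution gives
\begin{equation}
H_{c\tau}u(t)=c^{\alpha-1}H_\tau u\big(t+(c-1)\theta\tau\big).\label{eq:wait}
\end{equation}
Up to a gain, coarsening such a memory amounts to waiting. Every $c>1$ is therefore a coarsening ratio. The next theorem gives the converse, and shows how few ratios suffice. Sums over arbitrary sets are understood as suprema of finite sums.

\begin{thm}\label{thm:power}
For a nontrivial linear scale-space memory, the following are equivalent.
\begin{enumerate}
\item $\Sigma=(1,\infty)$.
\item $\sum_{c\in\Sigma}1/c=\infty$.
\item $g$ is a power law \eqref{eq:power}.
\end{enumerate}
Moreover, every set $\Sigma_0\subset(1,\infty)$ that is closed under multiplication and satisfies $\sum_{c\in\Sigma_0}1/c<\infty$ is the set of coarsening ratios of some nontrivial linear scale-space memory.
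\end{thm}

\begin{cor}\label{cor:muntz}
Let $\mathcal C\subset(1,\infty)$. The power laws are the only nontrivial linear scale-space memories with $\mathcal C\subset\Sigma$ if and only if $\sum_{c\in\mathcal C}1/c=\infty$.
\end{cor}

\begin{example}[Primes and squares]
Requiring \eqref{eq:NC} for every prime $c$ forces a nontrivial linear memory to be a power law. Requiring it for every perfect square does not. The construction in the proof of Theorem~\ref{thm:power} gives
\[
d\mu(a)=\frac{\pi\sqrt a}{\sinh(\pi\sqrt a)}\,da,\qquad\Sigma=\{4,9,16,\dots\}.
\]
\end{example}

\subsection{Comparison with Scale-Space Filtering}

Theorem~\ref{thm:power} gives the power law the place among Hankel operators that the Gaussian holds among filters \cite{Babaud,YP}. The mechanisms differ: Gaussian scale space evolves by diffusion, whereas \eqref{eq:wait} is a transport toward the present. The arguments of \cite{Babaud,YP} also differentiate with respect to scale, which is not possible in Theorems~\ref{thm:one} and~\ref{thm:power}, where the ratios may be isolated.

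There is a counterpart for discrete scales as well. Lindeberg's time-causal limit kernel \cite{L16,L23} has a transfer function of the form
\[
Q(s)=\prod_{j\ge1}\frac1{1+\beta c^{-j}s}.
\]
Choosing $\Theta(a)=1+\beta a$, $m=0$, $\gamma=1$ and $d\omega=da/a$ in Theorem~\ref{thm:one} gives $d\mu=Q(a)\,da$. The \emph{transfer function} of that filter reappears as the \emph{density of relaxation rates} of a memory with the same scale ratio.

\section{Nonlinear Memory and Small Signals}

Nonlinear memories with $\Sigma=(1,\infty)$ exist.

\begin{example}
Let $\{H_\tau\}$ have the kernel \eqref{eq:power}. Let $\phi_1,\phi_2$ be strictly increasing $C^1$ functions with bounded derivatives that vanish at $0$. These functions preserve signs, so $u\mapsto\phi_2\circ H_\tau(\phi_1\circ u)$ is a scale-space memory with $\Sigma=(1,\infty)$.
\end{example}

This example contains a power law by construction. One may ask whether nonlinear terms could instead repair a different linear part, such as that of Example~\ref{ex:two}. The inequality \eqref{eq:NC} cannot simply be linearized, because sign changes on its right-hand side may escape to $t=\infty$ as the amplitude tends to zero. Nevertheless, the OVD property limits their number, and directional differentiability is enough to settle the question for ratios near $1$.

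\begin{ass}\label{ass:lin}
There is $g\in L_1(\R_+)$, called the \emph{small-signal kernel}, such that
\[
\lim_{\epsilon\downarrow0}\frac{H_1(\epsilon u)(0)}{\epsilon}=\int_0^\infty g(r)u(-r)\,dr
\]
for every $C^1$ input $u$ with compact support in $(-\infty,0)$.
\end{ass}

\begin{thm}\label{thm:nonlinear}
Let a scale-space memory, not necessarily linear, satisfy Assumption~\ref{ass:lin} and have coarsening ratios arbitrarily close to $1$. Then, up to a null set, either $g(t)=Ce^{-at}$ with $C\ge0$ and $a>0$, or $g$ is a power law \eqref{eq:power}.
\end{thm}

\begin{rem}\label{rem:noOVD}
For a linear scale-covariant family with $g\in L_1\cap L_2$, the conclusion holds up to the sign of $g$ without the OVD property. It suffices that $S(H_1u)<\infty$ whenever $u\in\U$ and $S(u)<\infty$. Under that finiteness condition, non-creation between all scales \emph{implies} that $g$ or $-g$ is a relaxation kernel.
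\end{rem}

The approximants in \cite[Theorem 2]{WS} consist of finitely many lags and a static readout. On the full input class, that architecture admits a coarsening ratio only in a degenerate way.

\begin{prop}\label{prop:bank}
Let $0<a_1<\dots<a_n$, let $\phi:\R^n\to\R$, and suppose that
\begin{align*}
H_\tau u(t)&=\phi\big(x^1_\tau(t),\dots,x^n_\tau(t)\big),\\
x^i_\tau(t)&=\frac{a_i}{\tau}e^{-a_it/\tau}\,\widehat u(a_i/\tau).
\end{align*}
If \eqref{eq:NC} holds for some $c>1$, then $S(H_\tau u)=0$ for all $u\in\U$ and $\tau>0$.
\end{prop}

\section{Conclusion and Future Research}

Comparing the scales of a memory with one another constrains the relaxation spectrum, which the axioms of \cite{WS} leave essentially free. For nontrivial linear memories, one coarsening ratio imposes a Laguerre--P\'olya cascade and excludes exponential forgetting. A set of ratios with divergent reciprocal sum leaves only the power law.

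The nonlinear theory is less complete. Theorem~\ref{thm:nonlinear} determines only the small-signal kernel, and it does not cover an isolated ratio. It also remains to be seen how much freedom returns when \eqref{eq:NC} is required only on bounded input classes, or only for inputs with few sign changes.

\section{Proofs}

For a finite signed measure $\sigma$ on $(0,\infty)$, write $\Lap[\sigma](t)=\int e^{-at}d\sigma(a)$. We use uniqueness for the Laplace and Stieltjes transforms of measures, and two further classical facts.

\emph{Descartes' bound.} A nonzero real sum $\sum_{i=0}^n\xi_ie^{-a_it}$ with distinct $a_i$ has at most $n$ real zeros, counted with multiplicity \cite[Part V]{PSz}.

\emph{The Laguerre--P\'olya theorem.} Suppose that polynomials with nonnegative coefficients and only real zeros converge locally uniformly on $\mathbb C$ to $\Psi\not\equiv0$. Then $\Psi\in\LP$ \cite{PS}, \cite[Chapter VIII]{Levin}.

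\subsection{A P\'olya--Schur Lemma for Sparse Sets of Rates}

Operators that preserve or increase the number of real zeros of polynomials are studied in \cite{PS,CPP}. We need a version for exponential sums whose rates lie in a prescribed set. Part (b) of the proof adapts Bernstein's argument for absolutely monotone functions \cite{Bernstein}. Part (c) uses a classical count of zeros in a strip \cite[Part III]{PSz}, which we reprove.

\begin{lem}\label{lem:PS}
Let $\Lambda\subset(0,\infty)$ have infimum $0$ and supremum $\infty$. Let $\psi:\Lambda\to(0,\infty)$ have the following property.
\begin{quote}
(P) If $n\ge1$, $a_0<\dots<a_n$ lie in $\Lambda$, and a nonzero sum $\sum\xi_ie^{-a_it}$ has $n$ distinct zeros in $(0,\infty)$, then $\sum\psi(a_i)\xi_ie^{-a_it}$ has $n$ zeros in $[0,\infty)$, counted with multiplicity.
\end{quote}
Then $\psi$ is the restriction of a function in $\LP$.
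\end{lem}

\emph{Proof. (a) Divided differences.} Fix $a_0<\dots<a_n$ in $\Lambda$, with $n\ge1$. Put $\xi_i=\prod_{j\ne i}(a_i-a_j)^{-1}$, so that $[a_0,\dots,a_n]\psi=\sum\xi_i\psi(a_i)$ is the divided difference of $\psi$. Define
\begin{equation}
F(t)=\sum_{i=0}^n\xi_i\psi(a_i)e^{-a_it}.\label{eq:F}
\end{equation}

For $\epsilon>0$, choose a sum with these rates and a unit coefficient vector that vanishes at $\epsilon,2\epsilon,\dots,n\epsilon$. Along a sequence $\epsilon\to0$, it converges to a nonzero sum with an $n$-fold zero at $0$. By Vandermonde's determinant, the limiting coefficient vector is a nonzero multiple of $(\xi_i)$.

The transformed sums in (P) therefore converge to a nonzero multiple of $F$. Their nonnegative zeros remain bounded, because the coefficient of the slowest exponential has a nonzero limit. By Hurwitz's theorem, $F$ has $n$ zeros in $[0,\infty)$.

By Descartes' bound, $F$ has no zero in $(-\infty,0)$. It is positive near $-\infty$, since $\xi_n\psi(a_n)>0$. Hence $F(0)\ge0$. Thus all divided differences of $\psi$ on $\Lambda$ are nonnegative.

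\emph{(b) Entire extension.} Limits at $0$ are taken within $\Lambda$. Set $\psi_0=\psi$, and suppose that $\psi_k$ has nonnegative divided differences of all orders, including order zero. Then $b_k=\lim_{a\to0}\psi_k(a)\ge0$ exists. Put
\[
\psi_{k+1}(a)=\frac{\psi_k(a)-b_k}{a}=\lim_{\epsilon\to0}[\epsilon,a]\psi_k.
\]
This function has the same property, because
\[
[a_0,\dots,a_n]\psi_{k+1}=\lim_{\epsilon\to0}[\epsilon,a_0,\dots,a_n]\psi_k\ge0.
\]
By induction, $\psi(a)=\sum_{k<n}b_ka^k+a^n\psi_n(a)$, with $\psi_n$ nonnegative and nondecreasing. Given $a\in\Lambda$, choose $a'>a$ in $\Lambda$. Then
\[
0\le a^n\psi_n(a)\le a^n\psi_n(a')\le(a/a')^n\psi(a')\to0.
\]
So $\Psi(a)=\sum b_ka^k$ converges to $\psi(a)$ on $\Lambda$. Since $\Lambda$ is unbounded, $\Psi$ is entire.

\emph{(c) Reality of the zeros.} Let $\Delta=a_n-a_0$. We claim that \eqref{eq:F} has no nonreal zero with $|\mathrm{Im}\,z|<\pi/\Delta$.

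Put $G(z)=e^{a_0z}F(z)$. Take $0<h<\pi/\Delta$ such that $G$ has no zero on the lines $\mathrm{Im}\,z=\pm h$; this excludes only countably many $h$. On each line, $\mathrm{Im}\,G$ is a nonzero real exponential sum with $n$ terms, so it vanishes at most $n-1$ times. The argument of $G$ therefore changes by at most $n\pi$ along any segment of either line. On the vertical segments $\mathrm{Re}\,z=R$ and $\mathrm{Re}\,z=-R$ between the lines, the absolute changes tend to $0$ and $2h\Delta$ as $R\to\infty$. By the argument principle, the strip contains at most $n+h\Delta/\pi<n+1$ zeros. The $n$ real zeros from (a) account for all of them, which proves the claim.

Now let $a_0,\dots,a_n\to0$ in $\Lambda$. As $F(z)$ is the divided difference of the entire function $a\mapsto\Psi(a)e^{-az}$, it converges locally uniformly to the Taylor coefficient
\[
Q_n(z)=\sum_{k=0}^nb_k\frac{(-z)^{n-k}}{(n-k)!}.
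\]
For large $n$ this polynomial is nonzero. Since $\pi/\Delta\to\infty$, Hurwitz's theorem shows that all its zeros are real. The same holds for
\[
n!\,(a/n)^nQ_n(-n/a)=\sum_{k=0}^n\frac{n!}{(n-k)!\,n^k}\,b_ka^k.
\]
These polynomials have nonnegative coefficients and converge locally uniformly to $\Psi$, by dominated convergence. Hence $\Psi\in\LP$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:one}}

We prove that 1) implies 2) in three steps, and then treat the remaining implications.

\emph{Step 1: if $u\in\U$ and $H_1u\ge0$, then $H_cu\ge0$.} Suppose that $H_1u\ge0$ but $H_cu(t_0)<0$. Let $v\in\U$ be nonnegative and nonzero, so that $H_1v$ and $H_cv$ are positive everywhere. By \eqref{eq:NC}, $H_c(u+\lambda v)$ has no sign change for any $\lambda\ge0$. Hence the closed sets
\[
\{\lambda:H_c(u+\lambda v)\le0\},\qquad\{\lambda:H_c(u+\lambda v)\ge0\}
\]
cover $[0,\infty)$. The first contains $0$. The second contains all large $\lambda$, but not $0$. By connectedness they meet at some $\lambda>0$, and so $H_cv=-H_cu/\lambda$.

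Taking $v(s)=e^s$ and $v(s)=e^{2s}$ gives two proportional responses. By \eqref{eq:spectral} and Laplace uniqueness, $(a+2)/(a+1)$ is constant $\mu_c$-almost everywhere. This contradicts nontriviality.

\emph{Step 2: $\mu_c$ has a positive continuous density with respect to $\mu$.} Let $a_*=\inf\Lambda$, $u_0(s)=(1+s^2)^{-1}$ and $y_0=H_1u_0>0$. Let $\U_0$ consist of those $u\in\U$ for which $u/u_0$ is bounded. For $u\in\U_0$, the quotient $\widehat u/\widehat u_0$ is bounded and continuous on $[0,\infty)$, and
\[
\frac{H_1u(t)}{y_0(t)}=\int\frac{\widehat u(a)}{\widehat u_0(a)}\cdot\frac{e^{-at}a\widehat u_0(a)\,d\mu(a)}{y_0(t)}.
\]
The probability measure on the right gives mass $O(e^{-\epsilon t})$ to $[a_*+2\epsilon,\infty)$, for each $\epsilon>0$. Thus $H_1u/y_0$ extends continuously to $[0,\infty]$, with value $\widehat u(a_*)/\widehat u_0(a_*)$ at $\infty$.

These quotients form a subspace of $C[0,\infty]$ containing $1$. By Step 1, the functional $H_1u/y_0\mapsto H_cu(0)$ is well defined and positive, so its norm equals its value at $1$. The Hahn--Banach and Riesz theorems represent it by a nonnegative measure on $[0,\infty]$. Consequently there are a nonnegative measure $k$ on $[0,\infty)$ and $\kappa\ge0$ such that
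\[
H_cu(0)=\int H_1u(t)\,dk(t)+\kappa\,\widehat u(a_*),\qquad u\in\U_0.
\]

Put $M(a)=\int e^{-at}dk(t)\in[0,\infty]$. For $u(s)=e^{bs}$ with $b>0$, Tonelli's theorem gives
\[
\int\frac{a\,d\mu_c(a)}{a+b}=\int\frac{aM(a)\,d\mu(a)}{a+b}+\frac{\kappa}{a_*+b}.
\]
By Stieltjes uniqueness, $a\mu_c=aM\mu+\kappa\delta_{a_*}$ on $[0,\infty)$. The right side is carried by $[a_*,\infty)$, whereas the support of the left side has infimum $a_*/c$. Hence $a_*=0$. The left side has no atom at $0$, so $\kappa=0$ and
\begin{equation}
d\mu_c=M\,d\mu.\label{eq:M}
\end{equation}

The function $M$ is nonincreasing and finite $\mu$-almost everywhere. Since $a_*=0$, it is finite, and therefore continuous, on $(0,\infty)$. It is positive because $k\ne0$. Thus $\mu$ and $\mu_c$ have the same support, that is, $\Lambda=c\Lambda$. In particular, $\Lambda$ is unbounded.

\emph{Step 3: $\psi=1/M$ has property (P).} Let $f=\sum\xi_ie^{-a_it}$ be as in (P). By Descartes' bound, its zeros are simple and no $\xi_i$ vanishes. So $S(f)=n$ on $\R_+$, and we may assume $\xi_0>0$. Put $\eta_i=\psi(a_i)\xi_i$ and $F=\sum\eta_ie^{-a_it}$.

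The function $F$ need not be a response of $H_1$. We approximate it by responses whose zeros cannot escape to infinity. Define
\[
p_i(a)=\frac{4a_ia}{(a+a_i)^2},\qquad Z_{i,N}=\int p_i^N\,d\mu,
\]
and the probability measures $dP_{i,N}=p_i^N\,d\mu/Z_{i,N}$. The function $p_i$ attains its maximum $1$ at $a_i$, and stays away from $1$ outside any neighbourhood of $a_i$. Since $a_i\in\Lambda$, we have $Z_{i,N}^{1/N}\to1$. It follows that
\begin{equation}
\int\varphi\,dP_{i,N}\to\varphi(a_i)\label{eq:peak}
\end{equation}
whenever $\varphi$ is continuous and $\varphi p_i^{\,j}\in L_1(\mu)$ for some $j$. Indeed, the contribution from outside a neighbourhood of $a_i$ is $O(q^N/Z_{i,N})$ for some $q<1$.

By partial fractions, there is a finite combination $u_N\in\U$ of the functions $s^je^{a_is}$ such that
\[
a\widehat u_N(a)=\sum_i\eta_i\,p_i(a)^N/Z_{i,N}.
\]
By \eqref{eq:spectral} and \eqref{eq:M},
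\begin{align*}
y_N:=H_1u_N&=\sum_i\eta_i\Lap[P_{i,N}],\\
H_cu_N&=\sum_i\eta_i\Lap[MP_{i,N}].
\end{align*}
Since $M\in L_1(\mu)$, \eqref{eq:peak} gives $H_cu_N\to f$ pointwise. By \eqref{eq:lsc} and \eqref{eq:NC}, $S(y_N)\ge n$ for large $N$.

Now apply \eqref{eq:peak} with $\varphi(a)=a^je^{-at}$. For each $j$, the derivatives $y_N^{(j)}$ with $N\ge j$ are uniformly bounded on $\R_+$ and converge pointwise to $F^{(j)}$. The bound for $j+1$ makes this convergence locally uniform.

To confine the zeros, fix $a_0<b'<b<\sqrt{a_0a_1}$. For $i\ge1$, the ratio
\[
\frac{p_i(a)}{p_0(a)}=\frac{a_i}{a_0}\left(\frac{a+a_0}{a+a_i}\right)^2
\]
is strictly increasing and equals $1$ at $a=\sqrt{a_0a_i}$. On $(0,b]$ it is therefore at most some $q<1$. Since $Z_{i,N}^{1/N}\to1$, for large $N$ we have
\[
\sum_i\eta_iP_{i,N}\ge\tfrac12\eta_0P_{0,N}\quad\text{on }(0,b],
\]
and also $P_{0,N}((0,b'])\ge\frac12$. Consequently
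\[
y_N(t)\ge\tfrac14\eta_0e^{-b't}-e^{-bt}\sum_i|\eta_i|,
\]
which is positive beyond some $T$ independent of $N$.

Thus $y_N$ has $n$ distinct zeros in $[0,T]$. Pass to a subsequence along which they converge. By Rolle's theorem and the convergence of the derivatives, $F$ has $n$ zeros in $[0,T]$, counted with multiplicity. This proves (P).

Lemma~\ref{lem:PS} now gives $\Psi\in\LP$ with $\Psi=1/M$ on $\Lambda$, and \eqref{eq:M} becomes \eqref{eq:dilation}. Any two such entire functions agree on $\Lambda$, which accumulates at $0$. So $\Psi$ is unique.

\emph{2) implies 1).} Let $p\ge0$, and suppose that $\rho$ and $(a+p)\rho$ are finite signed measures. The function $z(t)=e^{-pt}\Lap[\rho](t)$ tends to $0$ at infinity, and $-z'=e^{-pt}\Lap[(a+p)\rho]$. Suppose that $z$ alternates in sign at $t_0<\dots<t_n$, and put $t_{n+1}=\infty$. By the mean value theorem, $-z'$ has the sign of $z(t_i)$ somewhere in each $(t_i,t_{i+1})$. Hence
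\begin{equation}
S(\Lap[\rho])\le S(\Lap[(a+p)\rho]).\label{eq:rolle}
\end{equation}
Multiplying $\rho$ by $e^{-\delta a}$ advances $\Lap[\rho]$ by $\delta$, and does not increase $S$ either.

Given $u\in\U$, let $d\sigma=a\widehat u\,d\mu$. Then $\sigma$ and $\sigma/\Psi$ are finite, with $H_1u=\Lap[\sigma]$ and $H_cu=\Lap[\sigma/\Psi]$. Since $\Psi(a)/a^m$ is bounded on $(0,1]$, the measures $a^{-j}\sigma$ are finite for $0\le j\le m$. Let $\Psi_N$ be \eqref{eq:LP} with the product stopped at $i=N$. Dividing by one factor at a time and using \eqref{eq:rolle}, we obtain
\[
S(\Lap[\sigma/\Psi_N])\le S(H_1u).
\]
As $\Psi_N\ge Ca^m$, dominated convergence gives $\Lap[\sigma/\Psi_N]\to H_cu$ pointwise. Now \eqref{eq:lsc} yields \eqref{eq:NC}.

\emph{2) is equivalent to 3).} The product in \eqref{eq:w} converges to a function in $\LP$, because $\sum c^{-j}<\infty$. Direct calculation gives
\[
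\frac{w(a)}{w(ca)}=c^{m/2-\gamma}a^m\Theta(a),
\]
and the functions on the right exhaust $\LP$. If $d\omega=d\mu/w$, then $d\omega_c(a)=d\mu_c(a)/w(ca)$. So $\omega_c=\omega$ is exactly \eqref{eq:dilation} with $\Psi(a)=w(a)/w(ca)$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:tail}}

In statement 3) of Theorem~\ref{thm:one}, the mass $\omega([x,cx))$ is positive and independent of $x$. For small $a$, we have $w(a)\ge\exp(-B'(\log a)^2)$ with some $B'>0$. The claim follows from
\[
g(t)\ge t^{-1}e^{-c}\,\mu\big([1/t,c/t)\big).\eqno\square
\]

\subsection{Proof of Theorem \ref{thm:power}}

By \eqref{eq:wait}, 3) implies 1), and clearly 1) implies 2). Assume 2). Then $\Sigma$ is not contained in any geometric progression $\{q^k:k\ge1\}$.

For $c\in\Sigma$, let $\Psi_c$ be given by Theorem~\ref{thm:one}, and let $m_c$ be its order of vanishing at $0$. For $b,c\in\Sigma$, dilating $d\mu=\Psi_b\,d\mu_b$ gives $d\mu_c=\Psi_b(ca)\,d\mu_{bc}$. By uniqueness and symmetry,
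\begin{equation}
\Psi_c(a)\Psi_b(ca)=\Psi_{bc}(a)=\Psi_b(a)\Psi_c(ba).\label{eq:cocycle}
\end{equation}
Comparing the lowest Taylor coefficients gives $c^{m_b}=b^{m_c}$. If some $m_b$ were positive, every $c\in\Sigma$ would be an integer power of $b^{1/m_b}$. Hence all $m_c$ vanish, and we may set $\Theta_c=\Psi_c/\Psi_c(0)$.

Fix $b\in\Sigma$ and let $E(a)=\prod_{j\ge1}\Theta_b(a/b^j)$. Then $E\in\LP$, $E(0)=1$ and $E(ba)=\Theta_b(a)E(a)$. By \eqref{eq:cocycle}, the function $\Theta_c(a)E(a)/E(ca)$ on $[0,\infty)$ is invariant under $a\mapsto ba$. It is continuous and equals $1$ at $0$, so it is identically $1$. Therefore
\[
E(ca)=\Theta_c(a)E(a),\qquad a\in\mathbb C,\ c\in\Sigma.
\]

If $E(-p)=0$ for some $p>0$, then $E(-cp)=0$ for every $c\in\Sigma$. This contradicts 2), since the zeros of $E$ have summable reciprocals. Thus $E(a)=e^{\theta a}$ with $\theta\ge0$, and $\Theta_c(a)=e^{\theta(c-1)a}$.

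Consider the positive nondecreasing function
\[
W(x)=\int_{(0,x]}e^{\theta a}\,d\mu(a),\qquad x>0.
\]
Equation \eqref{eq:dilation} gives $W(x)=\Psi_c(0)W(cx)$ for $c\in\Sigma$. The numbers $c>0$ for which $W(cx)/W(x)$ is independent of $x$ form a multiplicative group. It contains $\Sigma$, so it is not cyclic, and hence it is dense in $(0,\infty)$. On this group, $c\mapsto W(c)/W(1)$ is a nondecreasing homomorphism, and therefore equals $c^\gamma$ for some $\gamma\ge0$. By monotonicity, $W(x)=W(1)x^\gamma$ for all $x>0$.

Since $W(0+)=0$, we have $\gamma>0$. Hence $d\mu$ is a positive multiple of $a^{\gamma-1}e^{-\theta a}da$, and $\theta>0$ because $\mu$ is finite. This gives \eqref{eq:power} with $\alpha=\gamma+1$.

It remains to realize a given $\Sigma_0$. If it is empty, take Example~\ref{ex:two} and apply Corollary~\ref{cor:tail}. Otherwise it is countably infinite, and we put
\[
E(a)=(1+a)\prod_{b\in\Sigma_0}\left(1+\frac ab\right),\qquad d\mu(a)=\frac{da}{E(a)}.
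\]
All moments of $\mu$ are finite, so it defines a nontrivial linear scale-space memory. Moreover, $d\mu/d\mu_c=E(ca)/(cE(a))$.

If $c\in\Sigma_0$, every zero of $E(a)$ is simple and is a zero of $E(ca)$. The quotient then belongs to $\LP$, so $c\in\Sigma$. Conversely, if $c\in\Sigma$, the quotient is entire. Then $E(-1)=0$ forces $E(-c)=0$, that is, $c\in\Sigma_0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:muntz}}

The divergent case is immediate from Theorem~\ref{thm:power}. In the convergent case, let $\Sigma_0$ consist of all nonempty finite products of elements of $\mathcal C$. Then
\[
\sum_{c\in\Sigma_0}\frac1c\le\prod_{c\in\mathcal C}\left(1-\frac1c\right)^{-1}<\infty.
\]
Theorem~\ref{thm:power} provides a memory with $\Sigma=\Sigma_0$. It is not a power law, since $\Sigma_0\ne(1,\infty)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:nonlinear}}

Let $\mathcal T$ be the space of $C^1$ piecewise polynomials on $\R$ with finitely many pieces and compact support in $(-\infty,0)$. Every $u\in\mathcal T$ has $S(u)<\infty$, and $A_tu\in\mathcal T$ for $t\ge0$. The function
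\[
y_u(t,\tau)=\int_0^\infty g(r)u(t-\tau r)\,dr
\]
is $C^1$ on $\R\times(0,\infty)$. By \eqref{eq:aging}, covariance and Assumption~\ref{ass:lin},
\begin{equation}
\lim_{\epsilon\downarrow0}\epsilon^{-1}H_\tau(\epsilon u)(t)=y_u(t,\tau),\qquad t\ge0.\label{eq:small}
\end{equation}
Let $\ell_0(u)$, $\ell_1(u)$ and $\ell_2(u)$ be the values of $y_u$, $\partial_ty_u$ and $\partial_\tau y_u$ at $(0,1)$. We claim that
\begin{equation}
\ell_0(u)=0\implies\ell_1(u)\ell_2(u)\ge0.\label{eq:sign}
\end{equation}

Suppose that this fails for $u$. Choose $t_*>0$ so small that $v=u(\cdot-t_*)\in\mathcal T$. Then $y_v(t,\tau)=y_u(t-t_*,\tau)$. By the implicit function theorem, in a small rectangle around $(t_*,1)$ the function $y_v$ changes sign exactly across a curve $t=z(\tau)$, where $z$ is continuous and strictly increasing.

Let $K=S(v)+1$. Choose $c\in\Sigma$ so close to $1$ that $z$ is defined on $[1,c^{K+1}]$, and put $t_j=z(c^{j-1/2})$ for $1\le j\le K+1$. Then $t_j<z(c^j)<t_{j+1}$ for $1\le j\le K$. By \eqref{eq:small}, there is a single $\epsilon>0$ such that $H_{c^j}(\epsilon v)$ has opposite signs at $t_j$ and $t_{j+1}$ for all these $j$.

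Let $N(t,\tau)=S(H_\tau A_t(\epsilon v))$. By \eqref{eq:aging}, this counts the sign changes of $H_\tau(\epsilon v)$ on $[t,\infty)$. The sign change just found, followed by \eqref{eq:NC}, gives
\[
N(t_j,c^j)\ge1+N(t_{j+1},c^j)\ge1+N(t_{j+1},c^{j+1}).
\]
Hence $N(t_1,c)\ge K$. But the OVD property gives $N(t_1,c)\le S(v)=K-1$. This contradiction proves \eqref{eq:sign}.

We now turn the sign condition into a differential equation, in the manner of \cite{Babaud,YP}. By \eqref{eq:sign}, the restrictions of $\ell_1$ and $\ell_2$ to $\ker\ell_0$ are linearly dependent. Either $\ell_1$ vanishes there, or $\ell_2=\theta\ell_1$ there with $\theta\ge0$. So, on $\mathcal T$,
\[
\ell_1=-a\ell_0\qquad\text{or}\qquad\ell_2=\theta\ell_1+(\alpha-1)\ell_0
\]
for some real $a$ or $\alpha$.

Every test function on $(-\infty,0)$ is a $C^1$ limit of elements of $\mathcal T$ supported in a fixed compact set. Acting on $r\mapsto u(-r)$, the functionals $\ell_0,\ell_1,\ell_2$ are the distributions $g$, $g'$ and $-(rg)'$. Therefore
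\[
g'=-ag\qquad\text{or}\qquad(r+\theta)g'=-\alpha g
\]
on $(0,\infty)$. The distributional solutions are $Ce^{-ar}$ and $C(r+\theta)^{-\alpha}$. If $C\ne0$, integrability forces $a>0$ in the first case, and $\alpha>1$, $\theta>0$ in the second. Finally, OVD operators map nonnegative inputs to nonnegative responses, so $C\ge0$. \hfill$\square$

For Remark~\ref{rem:noOVD}, take $\epsilon=1$ and $K=S(H_1v)+1$. The contradiction then comes from $N(t_1,c)\le N(t_1,1)\le S(H_1v)$.

\subsection{Proof of Proposition \ref{prop:bank}}

Fix $u\in\U$ and $\tau>0$. Choose $k$ with $c^k>a_n/a_1$, and put $\tau'=\tau/c^k$. The $2n$ rates $a_i/\tau$ and $a_i/\tau'$ are distinct, so the corresponding exponentials are linearly independent in $L_2(\R_-)$. Some linear combination $v\in\U$ of them therefore satisfies
\[
\widehat v(a_i/\tau)=\widehat u(a_i/\tau),\qquad\widehat v(a_i/\tau')=0
\]
for all $i$. Then $H_\tau v=H_\tau u$, while $H_{\tau'}v$ is constant. Applying \eqref{eq:NC} $k$ times gives $S(H_\tau u)\le S(H_{\tau'}v)=0$. \hfill$\square$

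\end{document}
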